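# Normalized profile likelihood – a short proof that it is an asymptotic confidence distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Singh, Xie and Strawderman proved that a profile likelihood, scaled to have unit area, is the density of an asymptotic confidence distribution. We derive their theorem from Taylor's formula and the factorization of a difference of two cubes. The proof splits no integral, estimates no tail integral, and uses neither rescaling nor a convergence theorem. It gives the approximation in total variation, with error $O_p(n^{-1/2})$.

*AMS subject classifications:* primary 62F12; secondary 62F25.

*Keywords and phrases:* confidence distribution, profile likelihood, Laplace approximation, likelihood root.

## 1. Introduction and the idea

A confidence distribution (CD) is a data-dependent distribution function whose quantiles are confidence limits for a parameter $\theta$; see Schweder and Hjort [8]. We need the large-sample version used by Singh, Xie and Strawderman [9].

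**Definition 1.1.** A sequence of data-dependent distribution functions $G_n$ on the parameter space is an asymptotic confidence distribution (aCD) if $G_n(\theta_0)$ converges in law to $U(0,1)$, where $\theta_0$ is the true value.

Theorem 4.1 of [9] states that the normalized profile likelihood agrees asymptotically with a normal distribution centered at the maximum likelihood estimator. It is therefore an aCD. The proof in [9], which follows Efron [2], cuts the parameter space at the distances $\epsilon n^{-1/2}\log n$ and $\epsilon$ from $\theta_0$. A different argument is then used to integrate the likelihood over each of the three zones.

The theorem is of Bernstein–von Mises type, and more economical proofs of such results are available. Miller [6] uses the generalized dominated convergence theorem. Schillings, Sprungk and Wacker [7] and Helin and Kretschmann [3] obtain rates by estimating central and tail integrals separately. Brunel [1] controls the tails of log-concave posteriors by convexity. For semiparametric profile likelihoods, see Lee, Kosorok and Fine [4].

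The difficulty is that the area under the likelihood is only of order $n^{-1/2}$, so the integrated error must be smaller still. Our idea is to compare cube roots. Write the likelihood as $A^3$ and the normal curve as $B^3$, both with maximum 1. Taylor's formula and the assumptions show that $A-B$ is uniformly of order $n^{-1/2}$. Now
$$
A^3-B^3=(A-B)^2A+(A-B)(2A+B)B. \tag{1.1}
$$
The integral of $A$ is bounded by assumption, and $B$ is a normal curve with area of order $n^{-1/2}$. Both terms on the right therefore have $L^1$ norm of order $1/n$, which is enough.

Section 2 contains the statement and the complete proof. Section 3 compares the proof with earlier ones and discusses the conditions.

Several ingredients come from earlier work. The difference of reciprocals $1/r-1/w$ used below is familiar from the formula of Lugannani and Rice [5]. The final normalization step is standard; see [3, Proposition 3.6]. The closest result is Lemma 1 of [7], which compares $p$-th roots of the two curves in $L^p$ by splitting an integral into three parts, and already gives the rate $n^{-1/2}$ for $C^3$ log-posteriors. Our contribution is the use of (1.1) to pass directly from a uniform bound to an integrated one, which we have not seen elsewhere.

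## 2. Normalized profile likelihood as an aCD

Let $x_1,\dots,x_n$ be a random sample from a density $f_{\boldsymbol\eta}$. The parameter of interest $\theta=s(\boldsymbol\eta)$ ranges over an interval $\Theta$, and its true value $\theta_0$ is an interior point. Let $\hat\theta$ maximize the log-profile likelihood
$$
\ell_n(\theta)=\max_{\boldsymbol\eta:\,s(\boldsymbol\eta)=\theta}\ \sum_{i=1}^n\log f_{\boldsymbol\eta}(x_i),
$$
and put
$$
\ell_n^*(\theta)=\ell_n(\theta)-\ell_n(\hat\theta),\qquad j_n(\theta)=-\frac1n\ell_n''(\theta),\qquad i_n=\frac1{j_n(\hat\theta)}.
$$
As in [9], we suppose that $j_n(\theta)$ has a finite limit $j(\theta)$ in probability, and that
$$
\sqrt{n/i_n}\,(\hat\theta-\theta_0)\to N(0,1)\quad\text{in law}. \tag{2.1}
$$
The three remaining conditions are those of [9], with the uniformity in $n$ that is used there written out (see Section 3.2).

(i) Almost surely, $\ell_n^*\le -nk$ on $\Theta$ for all large $n$, where the function $k$ satisfies $K=\int_\Theta e^{-ck(\theta)}d\theta<\infty$ for some $c>0$.

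(ii) There are $\epsilon,a>0$ such that $k_\epsilon=\inf_{|\theta-\theta_0|>\epsilon}k(\theta)>0$ and, with probability tending to one, $j_n\ge a$ on $I=\Theta\cap[\theta_0-\epsilon,\theta_0+\epsilon]$.

(iii) On some neighborhood $J=[\theta_0-\delta,\theta_0+\delta]\subseteq I$ of $\theta_0$, the function $j_n$ is Lipschitz with a constant $M_n=O_p(1)$.

Set $\ell_n^*=-\infty$ outside $\Theta$. Integrals without limits are over $\mathbb R$. With $c_n=\int e^{\ell_n^*}$ and $d_n=\sqrt{2\pi i_n/n}$, define the densities
$$
g_n(\theta)=\frac{e^{\ell_n^*(\theta)}}{c_n},\qquad h_n(\theta)=\frac{e^{-n(\theta-\hat\theta)^2/(2i_n)}}{d_n}.
$$
Let $G_n(y)$ and $H_n(y)$ be their integrals over $(-\infty,y]\cap\Theta$. Theorem 4.1 of [9] asserts that $G_n(y)=H_n(y)+o_p(1)$ for each $y\in\Theta$. It is contained in the following.

**Theorem 2.1.** *Under the above conditions,*
$$
\sup_y|G_n(y)-H_n(y)|\le\int|g_n-h_n|=O_p(n^{-1/2}),
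$$
*and $G_n$ is an aCD for $\theta$.*

*Proof.* We work on the event, of probability tending to one, on which the bounds in (i) and (ii) hold. Since $\ell_n^*(\hat\theta)=0$, they force $\hat\theta\in I$ and $i_n\le 1/a$. By (2.1), we may then also assume $|\hat\theta-\theta_0|\le\delta/2$. Put
$$
r=\sqrt{-2\ell_n^*(\theta)},\qquad w=|\theta-\hat\theta|\sqrt{nj_n(\hat\theta)},\qquad A=e^{-r^2/6},\qquad B=e^{-w^2/6},
$$
so that $g_n=A^3/c_n$ and $h_n=B^3/d_n$.

We first bound $A-B$. It vanishes at $\hat\theta$, so let $\theta\ne\hat\theta$. As $\ell_n'(\hat\theta)=0$, Taylor's formula gives
$$
r=|\theta-\hat\theta|\sqrt{nj_n(\tilde\theta)}\qquad\text{for }\theta\in I, \tag{2.2}
$$
with $\tilde\theta$ between $\theta$ and $\hat\theta$. For $\theta\in J$, conditions (ii) and (iii) therefore yield
$$
\Big|\frac1r-\frac1w\Big|=\frac{\big|j_n(\tilde\theta)^{-1/2}-j_n(\hat\theta)^{-1/2}\big|}{\sqrt n\,|\theta-\hat\theta|}\le\frac{M_n}{2a^{3/2}\sqrt n}.
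$$
For $\theta\notin J$, both $r$ and $w$ are at least $b\sqrt n$, where $b=\min(\delta\sqrt a/2,\sqrt{2k_\epsilon})$; for $r$, use (2.2) inside $I$ and (i) outside it. The function $t\mapsto e^{-1/(6t^2)}$, with value 0 at $t=0$, has slope between $0$ and $9e^{-3/2}<3$ on $[0,\infty)$. Evaluating it at $1/r$ and $1/w$, we obtain on the whole line
$$
|A-B|\le\beta_n:=\frac3{\sqrt n}\max\Big(\frac{M_n}{2a^{3/2}},\frac1b\Big)=O_p(n^{-1/2}). \tag{2.3}
$$

Since $0\le A,B\le1$, identity (1.1) now gives
$$
|A^3-B^3|\le\beta_n^2A+3\beta_nB .
$$
Here $\int B=\sqrt3\,d_n$. Also $\int A\le K$ for $n\ge3c$, because $\ell_n^*\le0$ implies $\ell_n^*/3\le c\,\ell_n^*/n\le-ck$ on $\Theta$. Using $|c_n-d_n|\le\int|A^3-B^3|$, we conclude that
$$
\int|g_n-h_n|\le\frac{|c_n-d_n|}{d_n}+\frac1{d_n}\int|A^3-B^3|\le\frac{2K\beta_n^2}{d_n}+6\sqrt3\,\beta_n. \tag{2.4}
$$
As $j_n(\hat\theta)\le j_n(\theta_0)+M_n\delta=O_p(1)$, we have $1/d_n=O_p(\sqrt n)$. So the right side of (2.4) is $O_p(n^{-1/2})$.

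The integrals of $g_n$ and $h_n$ over any Borel set differ by at most $\int|g_n-h_n|$. The set $(-\infty,y]\cap\Theta$ gives the bound on $G_n-H_n$. The set $(-\infty,\theta_0]$ gives
$$
G_n(\theta_0)=\Phi\big(\sqrt{n/i_n}\,(\theta_0-\hat\theta)\big)+O_p(n^{-1/2}),
$$
where $\Phi$ is the standard normal distribution function. By (2.1), this converges in law to $U(0,1)$. □

**Remark 2.1.** Square roots would not suffice for this argument. The bound $|A^2-B^2|\le\beta_n(A+B)$, with $\int A$ known only to be bounded, gives an error of the same order as $d_n$. The cube supplies a second factor $\beta_n$ in front of $A$.

## 3. Comparison of proofs and the role of the conditions

### 3.1. Comparison of proofs

The shortest earlier route to the theorem that we know is Laplace's method in its dominated convergence form; compare [6, Theorem 4]. Between Taylor's formula and the final normalization, it proceeds as follows.

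1. The integral is split, and the outer part is shown to be $o_p(n^{-1/2})$.
2. The inner part is rescaled by $\sqrt n$, and the pointwise limit of its integrand is found.
3. An integrable envelope for the rescaled integrand is constructed.
4. The limit is passed under the integral. When the hypotheses hold only in probability, this also takes a subsequence or truncation argument.

This gives no rate. To obtain one, the Taylor remainder is integrated against a Gaussian weight and the tails of both curves are estimated, as in [3, 7].

In Section 2 these steps are replaced by the pointwise bound (2.3) and the identity (1.1). Points near $\theta_0$ and far from it are distinguished only in checking (2.3), where nothing is integrated. The only integrals used are the area under a normal curve and the constant $K$ given in (i). In particular, concentration of the likelihood's mass near $\hat\theta$ needs no argument of its own. It follows from (2.4).

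### 3.2. The conditions

Our wording differs from that of [9] in three places. First, we include the minus sign that makes the information positive. Second, the size of the Lipschitz constant of $\ell_n''$ is not specified in [9]. We allow $O_p(n)$, the natural order for a sum of $n$ terms.

Third, the curvature bound is stated in [9] for the limit, as $c_\epsilon=\inf_{|\theta-\theta_0|<\epsilon}j(\theta)>0$. It is then applied to $j_n$ throughout that neighborhood, immediately after equation (4.2) of [9]. Our (ii) records this use. It follows from the printed condition, with $a=c_\epsilon/2$, under either of the two natural readings.

- *The convergence $j_n\to j$ is uniform on the $\epsilon$-neighborhood.* Then the claim is immediate.
- *The convergence is pointwise, and the Lipschitz condition holds on the $\epsilon$-neighborhood.* Given $\gamma>0$, choose $M>0$ with $\limsup P(M_n>M)<\gamma$, and a finite $c_\epsilon/(4M)$-net of the neighborhood. With probability tending to one, $j_n\ge3c_\epsilon/4$ on the net. If also $M_n\le M$, then $j_n\ge c_\epsilon/2$ throughout. As $\gamma$ is arbitrary, the claim follows.

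In both cases the bound extends to the end points by the mean value theorem, since $j_n$ is a derivative. The next example, a random criterion function with the other stated properties, shows that some such uniformity is needed in any argument based on these conditions alone.

**Example 3.1.** (*A moving second mode*) Let $\Theta=\mathbb R$ and $\theta_0=0$, and let $\hat\theta$ be the mean of $n$ independent standard normal variables. Take a smooth $\chi_n:\mathbb R\to[0,1]$ with compact support in $(1,1+3n^{-1/4})$, equal to 1 on the middle third of that interval. Put
$$
\ell_n^*(\theta)=-\tfrac n2(\theta-\hat\theta)^2\{1-\chi_n(\theta)\}-\chi_n(\theta).
$$
Then (2.1) holds and $j_n(\theta)\to1$ for every $\theta$. Condition (i) holds with $k(\theta)=\frac18\theta^2\,\mathbf 1_{\{|\theta|>4\}}$, so $k_\epsilon>0$ and $c_\epsilon=1$ for $\epsilon=4$. Condition (iii) holds with $\delta=1$. However, $c_n\ge e^{-1}n^{-1/4}$, while $\int_{-\infty}^1e^{\ell_n^*}\le\sqrt{2\pi/n}$. Hence $G_n(1)\to0$, whereas $H_n(1)\to1$.
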